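# A SHORT PROOF OF TYLER'S BREAKDOWN THEOREM FOR SIMULTANEOUS M-ESTIMATES OF LOCATION AND SCALE

Claude

*Autonomous unpublished manuscript*

Tyler (1994) determined the finite sample breakdown point, uniformly over all projections of a multivariate data set, of the MLE-type and S-type M-estimates of location and scale. The formula is exact apart from an ambiguity of one observation in a boundary case. It assumes a continuous loss which satisfies a tail condition and whose logarithmic growth rate, the sill, exceeds a threshold fixed by the data.

A short, self-contained proof is given here under the same hypotheses. It rests on one inequality, which bounds the best scale about a given center by counting large residuals. This inequality yields existence, boundedness below the breakdown point, and breakdown by outliers and by inliers, for both types of estimate. The loss need not be differentiable or monotone, and the data need not be in general position.

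*AMS subject classifications.* 62F35, 62H12.

*Key words and phrases.* Breakdown, M-estimates, projection based statistics, S-estimates, tail conditions.

## 1. Introduction and summary

Projection based statistics, such as those of Stahel (1981) and Donoho (1982), are built from univariate location and scale estimates computed in every direction. Tyler (1994) showed that their breakdown point is bounded below by a *uniform* breakdown point of the univariate estimates. His main result, Theorem 4.1 of that paper, evaluates this quantity for two classes of simultaneous M-estimates.

The original proof has three layers. Two existence lemmas are drawn from results of Kent and Tyler (1991). A four-part lemma, with further subcases, then gives the limits of a likelihood ratio. Finally, a divergent sequence of estimates is excluded by passing to subsequences, in three cases for the MLE-type estimates and three more for the S-estimates.

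Related later work treats particular losses or different estimates. He, Simpson and Wang (2000) and Mizera and Müller (2002) study $t$-type and Cauchy regression, and Dümbgen and Tyler (2005) study multivariate $t$-functionals. Miao, Zheng, Wang and Jiang (2026) obtain explosion thresholds for the scale, with the regression coefficient held fixed, for a family of smooth losses. I know of no other proof of Tyler's theorem in its full generality.

The proof given here starts from the observation that both estimates lie in the set of pairs $(\mu,\sigma)$ for which $\sigma$ is a best scale about $\mu$. Below the breakdown point, a count of residuals shows that on this set $\sigma$ is within a fixed factor of $1+|\mu|$, whatever the direction and the contamination. The location is then controlled by the scale, and it only remains to bound the scale from above, which is done by comparison with the center $\mu=0$. No subsequences and no outside existence theorem are needed.

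Several ingredients have precedents. Comparing an M-scale with an order statistic of the absolute residuals is the device of Rousseeuw and Yohai (1984), who use it for bounded monotone scale equations. Lemma A.1 is an inequality of Potter's type [see Bingham, Goldie and Teugels (1987)], and regular variation was applied to breakdown by Mizera and Müller (1999). The two contaminations which cause breakdown are Tyler's, and the reference scale $|\mu|$ appears in one of his cases. The contribution here is to reduce the whole theorem to the counting inequality of Lemma A.2.

Section 2 fixes the notion of breakdown, and Section 3 defines the estimates and states the theorem. The Appendix contains the complete proof.

## 2. Uniform breakdown

Let $\mathbf X=\{\mathbf x_1,\dots,\mathbf x_n\}$ be a data set in $\mathbb R^p$, repetitions allowed, and let $c=c(\mathbf X)$ be the largest number of its points in an affine hyperplane. The projection of $\mathbf X$ in the direction $\mathbf u$ is $\mathbf u'\mathbf X=\{\mathbf u'\mathbf x_1,\dots,\mathbf u'\mathbf x_n\}$. An *$m$-corruption* of a univariate sample $\mathbf x$ is a sample $\mathbf z$ which differs from $\mathbf x$ in at most $m$ entries. In particular, $\mathbf x$ is an $m$-corruption of itself.

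For location and scale statistics $[\mu(\cdot),\sigma(\cdot)]$ with values in $\mathbb R\times\mathbb R^+$, where $\mathbb R^+=(0,\infty)$, the maximum bias is

$$
b(m,\mathbf x)=\sup_{\mathbf z}\,\max\left\{\frac{|\mu(\mathbf z)-\mu(\mathbf x)|}{\sigma(\mathbf x)},\ \frac{\sigma^2(\mathbf z)}{\sigma^2(\mathbf x)}+\frac{\sigma^2(\mathbf x)}{\sigma^2(\mathbf z)}\right\}. \tag{2.1}
$$

The supremum is over all $m$-corruptions of $\mathbf x$, and $b(m,\mathbf x)=\infty$ if the statistics fail to exist at one of them. The uniform finite sample replacement breakdown point is

$$
\varepsilon^{**}(\mathbf X;\mu,\sigma)=\min\Big\{\frac mn \ \Big|\ \sup_{\|\mathbf u\|=1}b(m,\mathbf u'\mathbf X)=\infty\Big\}. \tag{2.2}
$$

For equivariant statistics, allowing all $\mathbf u\ne\mathbf 0$ gives the same value. The supremum in (2.2) is finite if the statistics exist and lie in one compact subset of $\mathbb R\times\mathbb R^+$ for all $m$-corruptions of all the projections.

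## 3. M-estimators of location and scale

Let $\rho\colon[0,\infty)\to\mathbb R$ be continuous. For a univariate sample $\mathbf z=\{z_1,\dots,z_n\}$, put

$$
\ell(\mu,\sigma)=\frac1n\sum_{i=1}^n\rho\left(\frac{(z_i-\mu)^2}{\sigma^2}\right)+\log\sigma,\qquad(\mu,\sigma)\in\mathbb R\times\mathbb R^+. \tag{3.1}
$$

An *MLE-type M-estimate* is a minimizer of $\ell$. For an *S-estimate*, one first takes a minimizer $\widehat\sigma(\mu)$ of $\ell(\mu,\cdot)$, the smallest if there are several, and then minimizes $\widehat\sigma(\mu)$ over $\mu$. Both estimates belong to the set

$$
\Gamma=\{(\mu,\sigma)\mid \ell(\mu,\sigma)\le\ell(\mu,\tau)\text{ for all }\tau>0\}, \tag{3.2}
$$

which is closed in $\mathbb R\times\mathbb R^+$ because $\ell$ is continuous. When $\widehat\sigma(\mu)$ exists for every $\mu$, the MLE-type estimates are the minimizers of $\ell$ on $\Gamma$, and the S-estimates are the minimizers of $\sigma$ on $\Gamma$. If an estimate is not unique, any choice may be made. The rule for ties in $\widehat\sigma(\mu)$ is used only to show that the minimum over $\mu$ is attained; the bounds below hold under any rule.

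Write $h_a(t)=t^{a/2}e^{-\rho(t)}$. The *sill* of $\rho$ is

$$
a_\rho=\sup\{a\in\mathbb R\mid h_a(t)\to0\text{ as }t\to\infty\}. \tag{3.3}
$$

Tyler's tail condition is the following, where $r_0$ and the bounds may depend on $a$.

**CONDITION T.**

(i) If $a<a_\rho$, there is an $r_0$ such that $h_a(t)/h_a(r)$ is bounded on $t>r>r_0$.

(ii) If $a>a_\rho$, there is an $r_0$ such that $h_a(t)/h_a(r)$ is bounded on $t\le r$, $r>r_0$.

**THEOREM 3.1** [Tyler (1994), Theorem 4.1]. *Let $\rho$ be continuous and satisfy Condition T, with $c<n$ and $n/(n-c)<a_\rho\le\infty$. With the convention $1/\infty=0$, put*

$$
\delta^*=\min\{1-1/a_\rho-c/n,\ 1/a_\rho\}.
$$

*The following hold for the MLE-type M-estimates and for the S-estimates.*

(a) *If $n\delta^*$ is an integer $m$, then $\varepsilon^{**}(\mathbf X;\mu,\sigma)$ is $m/n$ or $(m+1)/n$.*

(b) *Otherwise, $\varepsilon^{**}(\mathbf X;\mu,\sigma)=\lfloor n\delta^*+1\rfloor/n$.*

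The formula is easier to read in terms of $q=n/a_\rho$, for which

$$
0\le q<n-c\qquad\text{and}\qquad n\delta^*=\min\{n-c-q,\ q\}. \tag{3.4}
$$

When $q$ is a nonintegral number, Lemma A.2 shows that $\widehat\sigma(\mu)$ is within a constant factor of the $\lceil q\rceil$th largest of the residuals $|z_i-\mu|$, provided that residual is positive. The two terms in (3.4) correspond to the two ways of upsetting this order statistic. One can leave fewer than $q$ points off a hyperplane, or one can send more than $q$ points to infinity.

## APPENDIX

**Proof of Theorem 3.1.** The hypotheses of the theorem are assumed throughout. Write $\log^+s=\log\max(s,1)$. The first lemma is the only place where Condition T is used.

**LEMMA A.1.** *Let $0<\alpha<a_\rho<\beta<\infty$. There is a $C\ge0$ such that, for $0\le r\le s$,*

$$
\alpha(\log^+s-\log^+r)-C\ \le\ \rho(s^2)-\rho(r^2)\ \le\ \beta(\log^+s-\log^+r)+C. \tag{A.1}
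$$

*If $a_\rho=\infty$, the left inequality holds for each $\alpha>0$, with $C$ depending on $\alpha$.*

PROOF. The function $\phi_a(s)=\rho(s^2)-a\log^+s$ is continuous on $[0,\infty)$ and equals $-\log h_a(s^2)$ for $s\ge1$. By Condition T, there is a $w\ge1$ such that $\phi_\alpha(s)-\phi_\alpha(r)$ is bounded below, and $\phi_\beta(s)-\phi_\beta(r)$ is bounded above, on $w\le r\le s$. Both functions are bounded on $[0,w]$, so replacing $r$ and $s$ by $\max(r,w)$ and $\max(s,w)$ changes these differences by a bounded amount. The two bounds therefore extend to $0\le r\le s$, which is (A.1). □

Now fix $\alpha$ and $\beta$ so close to $a_\rho=n/q$ that the finitely many numbers

$$
\alpha j/n-1\quad(q<j\le n),\qquad\qquad 1-\beta j/n\quad(0\le j<q),
$$

with $j$ an integer, are all positive. If $a_\rho=\infty$, take any $\alpha>n$; the second list is then empty and $\beta$ is not needed. Let $\kappa>0$ be the least of these numbers, let $C$ be as in Lemma A.1, and put $K=e^{C/\kappa}\ge1$. These constants depend only on $\rho$ and $n$.

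**LEMMA A.2.** *Let $\mathbf z$ be any sample of size $n$, let $\mu\in\mathbb R$ and $\tau>0$, and write $r_i=|z_i-\mu|$.*

(a) *If more than $q$ of the $r_i$ are at least $\tau$, then*

$$
\ell(\mu,\sigma)\ge\ell(\mu,\tau)+\kappa\log(\tau/\sigma)-C\qquad\text{for }\sigma\le\tau,
$$

*and every $(\mu,\sigma)\in\Gamma$ has $\sigma\ge\tau/K$.*

(b) *If fewer than $q$ of the $r_i$ exceed $\tau$, then*

$$
\ell(\mu,\sigma)\ge\ell(\mu,\tau)+\kappa\log(\sigma/\tau)-C\qquad\text{for }\sigma\ge\tau,
$$

*and every $(\mu,\sigma)\in\Gamma$ has $\sigma\le K\tau$.*

(c) *If* (a) *applies for some $\tau$, and* (b) *applies for some possibly different $\tau$, then $\widehat\sigma(\mu)$ exists.*

PROOF. For $0<s\le t$, the number $D_i=\log^+(r_i/s)-\log^+(r_i/t)$ lies between $0$ and $\log(t/s)$. It equals $\log(t/s)$ if $r_i\ge t$, and it equals $0$ if $r_i\le s$. Averaging (A.1) over the sample gives

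$$
\frac\alpha n\sum_iD_i-C\ \le\ \ell(\mu,s)-\ell(\mu,t)+\log(t/s)\ \le\ \frac\beta n\sum_iD_i+C.
$$

For (a), use the left inequality with $(s,t)=(\sigma,\tau)$. Here $\sum D_i\ge j\log(\tau/\sigma)$ for an integer $j>q$, and $\alpha j/n-1\ge\kappa$. For (b), use the right inequality with $(s,t)=(\tau,\sigma)$. Here $\sum D_i\le j\log(\sigma/\tau)$ for an integer $j<q$, and $1-\beta j/n\ge\kappa$. This proves the two displayed inequalities. They show that $\ell(\mu,\sigma)>\ell(\mu,\tau)$ when $\sigma<\tau/K$ in case (a), and when $\sigma>K\tau$ in case (b), which gives the bounds on $\Gamma$.

In (c), the continuous function $\ell(\mu,\cdot)$ tends to infinity at both $0$ and $\infty$. Its minimizers therefore form a nonempty compact set. □

The next lemma places the least $m$ causing breakdown between $n\delta^*$ and $\lfloor n\delta^*\rfloor+1$. Both parts of Theorem 3.1 follow from this.

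**LEMMA A.3.** *Let $0\le m\le n$. For both types of estimate:*

(a) *if $m<n\delta^*$, then $\sup_{\|\mathbf u\|=1}b(m,\mathbf u'\mathbf X)<\infty$;*

(b) *if $m>n\delta^*$, then $\sup_{\|\mathbf u\|=1}b(m,\mathbf u'\mathbf X)=\infty$.*

PROOF. (a) By (3.4), $m<q<n-c-m$. In particular, $a_\rho<\infty$.

Consider the $(c+1)$th smallest of the numbers $|\mathbf u'\mathbf x_i-\mu|$ as a function of $(\mathbf u,\mu)\in\mathbb R^p\times\mathbb R$. It is continuous and positively homogeneous of degree one. It is positive away from the origin: for $\mathbf u\ne\mathbf 0$ by the definition of $c$, and for $\mathbf u=\mathbf 0$ because it equals $|\mu|$. Hence it is at least $\eta(\|\mathbf u\|+|\mu|)$, where $\eta>0$ is its minimum on the compact set $\|\mathbf u\|+|\mu|=1$. Put $R=\max(1,\|\mathbf x_1\|,\dots,\|\mathbf x_n\|)$.

Let $\mathbf z$ be any $m$-corruption of $\mathbf u'\mathbf X$, with $\|\mathbf u\|=1$. For each $\mu$, at least $n-c-m>q$ of the residuals $|z_i-\mu|$ are at least $\eta(1+|\mu|)$, and at most $m<q$ of them exceed $R(1+|\mu|)$. By Lemma A.2, $\widehat\sigma(\mu)$ exists for every $\mu$, and

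$$
\frac\eta K(1+|\mu|)\ \le\ \sigma\ \le\ KR(1+|\mu|)\qquad\text{for all }(\mu,\sigma)\in\Gamma. \tag{A.2}
$$

In particular, $\Gamma$ contains a point $(0,\sigma_0)$ with $\sigma_0\le KR$, and $|\mu|/\sigma\le K/\eta$ on $\Gamma$.

Since $\log^+$ is nondecreasing and 1-Lipschitz, (A.1) gives $|\rho(s^2)-\rho(r^2)|\le\beta|s-r|+C$ for all $r,s\ge0$. Apply this with $s=|z_i-\mu|/\sigma$ and $r=|z_i|/\sigma$, and then apply Lemma A.2(b) at the center $0$ with $\tau=R$. Since $\ell(0,R)\ge\ell(0,\sigma_0)$, every $(\mu,\sigma)\in\Gamma$ with $\sigma\ge R$ satisfies

$$
\ell(\mu,\sigma)\ \ge\ \ell(0,\sigma)-\frac{\beta K}\eta-C\ \ge\ \ell(0,\sigma_0)+\kappa\log\frac\sigma R-\frac{\beta K}\eta-2C. \tag{A.3}
$$

Choose $M\ge KR$ with $\kappa\log(M/R)\ge\beta K/\eta+2C$. A point of $\Gamma$ with $\sigma>M$ then has both a larger scale and a larger value of $\ell$ than $(0,\sigma_0)$, so it can be discarded in both minimization problems. By (A.2), the remaining points of $\Gamma$ form a nonempty closed subset of the compact triangle

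$$
\{(\mu,\sigma)\mid \eta(1+|\mu|)/K\le\sigma\le M\}.
$$

Both estimates therefore exist and lie in this triangle. The triangle depends on neither $\mathbf u$ nor $\mathbf z$, which proves (a).

(b) (*Outliers.*) Suppose $m>q$. In any fixed projection, replace $m$ entries by $y$. If $(\mu,\sigma)\in\Gamma$ and $\mu\ne y$, Lemma A.2(a) with $\tau=|y-\mu|$ gives $|y-\mu|\le K\sigma$. Thus either estimate, if it exists, satisfies $|\mu|+K\sigma\ge|y|$. Letting $y\to\infty$ makes the bias infinite.

(*Inliers.*) Otherwise $n-c-q<m\le q<n-c$, by (3.4). Take a hyperplane $\mathbf u'\mathbf x=z_0$, with $\|\mathbf u\|=1$, containing $c$ of the data points. Replace $m$ of the other $n-c$ projected values by $z_0$. Then only $n-c-m<q$ entries differ from $z_0$. For every $\tau\le1$, Lemma A.2(b) with $\mu=z_0$ and $\sigma=1$ gives

$$
\ell(z_0,\tau)\le\ell(z_0,1)+\kappa\log\tau+C.
$$

The right side tends to $-\infty$ as $\tau\to0$. Hence neither the MLE-type estimate nor $\widehat\sigma(z_0)$ exists.

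The S-estimate also fails to exist if one minimizes only over those $\mu$ at which $\widehat\sigma(\mu)$ is defined. Indeed, when $\mu$ is not a sample value, all $n>q$ residuals are positive and fewer than $q$ exceed $|\mu-z_0|$. By Lemma A.2, $\widehat\sigma(\mu)$ then exists and is at most $K|\mu-z_0|$. So the infimum of $\sigma$ on $\Gamma$ is $0$, and it is not attained. □

REMARK. When $a_\rho=\infty$, part (a) of the theorem allows the values $0$ and $1/n$. The correct value is $1/n$, because the proof of Lemma A.3(a) extends to $m=0$. By the left inequality in (A.1), $\rho$ is bounded below, so $\omega=\max_{[0,1]}\rho-\inf\rho$ is finite. If no residual about $\mu$ exceeds $\tau$, then $\ell(\mu',\sigma)\ge\ell(\mu,\tau)+\log(\sigma/\tau)-\omega$ for all $(\mu',\sigma)$. This inequality takes the place of both Lemma A.2(b) and (A.3), after the constants are enlarged.
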